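# A Short Proof That Checking Local Optimality in Bilevel Programming Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicente, Savard, and Júdice showed that it is NP-hard to decide whether a given feasible point of a linear bilevel program is a local minimum, and also whether it is a strict local minimum. In this paper, both results are obtained, in the strong sense, from one elementary reduction of the independent set problem. The only upper level constraints are sign constraints, and the lower level solution is unique and explicit. Every feasible point exhibits an independent set, so no rounding or extreme point argument is needed. The same reduction covers programs in which both objective functions are strictly convex quadratic.

**Key Words.** Bilevel programming, local optimality, independent sets, computational complexity.

## 1. Introduction

A bilevel program has the form

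$$\min_{x,y}\ F(x,y),\qquad \text{s.t.}\quad x\in X,\quad y\in\operatorname{argmin}\{f(x,y): y\in D(x)\}.$$

Its feasible set may be nonconvex even when all the objective functions and constraints are linear, and one often settles for a local minimum. Vicente, Savard, and Júdice (Ref. 1, Theorems 5.1 and 5.2) proved that merely recognizing a local minimum, strict or not, is NP-hard in the linear case. They added that this remains true when the upper level constraints are only bounds. Their proof uses two bilevel programs, one for each statement. Both are built on the encoding of 3-SAT due to Pardalos and Schnitger (Ref. 2), to which part of the argument is deferred.

Combinatorial aspects of bilevel programming are surveyed in Ref. 3. Prokopyev and Ralphs (Ref. 4) showed that the different task of finding a point near a local minimum is NP-hard. They also gave a linear bilevel model of the maximum clique problem.

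The work closest to ours concerns piecewise linear functions. Nesterov (Ref. 5) proved that checking local optimality is hard for such functions. His reduction starts from the partition problem, so it gives hardness only in the weak sense. Tian and So (Ref. 6) obtained strong hardness in two ways. One encodes 3-SAT by a max-min function, whose direct bilevel model places upper level constraints on the lower variables. The other compares $r\|x\|_\infty$ with a sum $\sum_q|a_q^Tx|$. A lower level linear program can evaluate both terms, so this comparison can be carried over to the setting of Ref. 1. Its difficulty, however, is imported from a theorem on norm maximization over parallelotopes (Ref. 7). A related hardness result, on whether a two-layer ReLU network takes a positive value, appears in Ref. 8.

In this paper, we prove both theorems of Ref. 1 with one program and one inequality. The only outside fact used is the NP-completeness of the independent set problem. The simplification lies in the choice of the lower level problem: whatever the upper level does, the positive components of the response $y$ form an independent set. Thus, we never have to show that a fractional point can be replaced by an integral one.

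The other ingredients are borrowed. Testing a homogeneous problem at the origin is a device used by Murty and Kabadi (Ref. 9). A multiple of the maximum norm serves as a threshold in Refs. 5 and 6. Evaluating maxima and minima of linear functions at the lower level is standard, and is done in Ref. 1. Our lower level response also resembles the equations $x_i=\max\{0,1-\sum_{j\in N(i)}x_j\}$, with $N(i)$ the set of neighbors of vertex $i$, which Pandit and Kulkarni (Ref. 10) use in complementarity form to characterize the independence number.

Section 2 gives the definitions and the construction. The linear case is proved in Section 3 and the strictly convex quadratic case in Section 4. Section 5 contains closing remarks.

## 2. Problem Definition and Construction

We consider linear bilevel programs with rational data,

$$\begin{aligned}\text{(LBP)}\quad \min_{x,y}\quad & F(x,y)=c_1^Tx+c_2^Ty,\\ \text{s.t.}\quad & x\ge0,\\ & y\in\operatorname{argmin}\{d^Ty: Ax+By\le b,\ y\ge0\}.\end{aligned}$$

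Hardness for this class implies hardness when further upper level constraints are allowed.

**Definition 2.1.** The induced region (IR) is the set of all pairs $(x,y)$ such that $x\ge0$ and $y$ solves the lower level problem at $x$.

**Definition 2.2.** A point $u^*\in\mathrm{IR}$ is a local minimum if $F(u)\ge F(u^*)$ for all $u\in\mathrm{IR}$ in some neighborhood of $u^*$. It is a strict local minimum if $F(u)>F(u^*)$ for all $u\in\mathrm{IR}\setminus\{u^*\}$ in some neighborhood of $u^*$.

Let $G$ be a simple graph with vertices $1,\dots,n$, and let $N(i)$ be the set of neighbors of $i$. A set of vertices is independent if no two of them are adjacent. Given $G$ and an integer $k$ with $1\le k\le n$, it is NP-complete to decide whether $G$ has an independent set of size $k$ (Ref. 11).

To $G$ and $k$, we associate the following instance of LBP, with upper variables $x\in\mathbb R^n$ and lower variables $(y,z)\in\mathbb R^n\times\mathbb R$:

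$$\begin{aligned}(\mathrm P(G,k))\quad \min_{x,y,z}\quad & F(x,y,z)=(k-1/2)\,z-\sum_{i=1}^n y_i,\\ \text{s.t.}\quad & x\ge0,\\ & (y,z)\in\operatorname{argmin}\Big\{z+\sum_{i=1}^n y_i:\ y\ge0,\ z\ge0,\\ &\qquad\qquad z\ge x_i,\ \ y_i\ge x_i-\sum_{j\in N(i)}x_j,\ \ i=1,\dots,n\Big\}.\end{aligned}$$

For fixed $x$, each lower level constraint bounds a single variable from below. The lower level problem therefore has a unique solution, in which each variable equals its largest lower bound. Hence, the induced region is given by

$$x\ge0,\qquad z=\max_i x_i,\qquad y_i=\max\Big\{0,\ x_i-\sum_{j\in N(i)}x_j\Big\},\quad i=1,\dots,n.\tag{1}$$

It contains the origin, where $F=0$, and all of its points satisfy

$$0\le y_i\le x_i\le z,\qquad i=1,\dots,n.\tag{2}$$

## 3. Checking Local Optimality Is Strongly NP-Hard

As in Ref. 1, positive instances of the NP-complete problem will correspond to points that fail the test. Thus, NP-hardness is meant under Turing reductions; under many-one reductions, what is proved is coNP-hardness.

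**Theorem 3.1.** Deciding whether a given point of the induced region of a linear bilevel program is a local minimum is strongly NP-hard, and so is deciding whether it is a strict local minimum. Both statements hold even if the only upper level constraints are $x\ge0$ and the lower level problem has a unique solution for every $x$.

**Proof.** We test the origin in $\mathrm P(G,k)$.

Suppose that $G$ has an independent set $T$ of size $k$. For $\epsilon>0$, let $x_i=\epsilon$ for $i\in T$ and $x_i=0$ otherwise. Then, (1) gives $z=\epsilon$ and $y=x$, whence

$$F(x,y,z)=(k-1/2)\epsilon-k\epsilon=-\epsilon/2<0.\tag{3}$$

These points tend to the origin as $\epsilon\to0$, so the origin is not a local minimum.

Suppose now that $G$ has no independent set of size $k$, and let $(x,y,z)\in\mathrm{IR}$. If $y_i>0$, then (1) gives $x_i>x_j$ for every neighbor $j$ of $i$. Two adjacent vertices cannot both have this property. Therefore, $\{i:y_i>0\}$ is independent and has at most $k-1$ elements. By (2),

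$$F(x,y,z)\ge(k-1/2)z-(k-1)z=z/2.\tag{4}$$

Again by (2), $z>0$ at every point of IR other than the origin. So the origin is a strict local minimum.

Each of the two tests thus succeeds exactly when $G$ has no independent set of size $k$. The program is constructed in polynomial time and, after $F$ is doubled, its data are integers of absolute value at most $2n$. Hence, the hardness is strong. □

To illustrate the two cases, let $G$ be a single edge. On the induced region,

$$F=(k-1/2)\max\{x_1,x_2\}-|x_1-x_2|.$$

For $k=1$, this function decreases along the ray $x=(\epsilon,0)$. For $k=2$, it is positive at every nonzero $x\ge0$.

The theorem also holds for programs with bounded variables. Add $x_i\le1$ to the upper level and $y_i\le1$, $z\le1$ to the lower level. The response (1) satisfies the new lower level bounds, and the proof applies with $\epsilon\le1$.

## 4. Strictly Convex Quadratic Case

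The quadratic bilevel programs of Ref. 1 arise from LBP by adding $\frac12u^TCu$, with $u=(x,y)$, to the upper level objective and $\frac12y^TQy+y^TSx$ to the lower level objective. In Ref. 1, their hardness is inferred by viewing linear programs as a special case, which requires allowing $C=0$ and $Q=0$. The present reduction also works when $C$ and $Q$ must be positive definite.

**Theorem 4.1.** Both problems of Theorem 3.1 are strongly NP-hard for quadratic bilevel programs in which $C$ and $Q$ are identity matrices and $S=0$.

**Proof.** In $\mathrm P(G,k)$, replace the lower level objective by $\frac12(\|y\|^2+z^2)$ and the upper level objective by

$$\tilde F=F+\tfrac12\big(\|x\|^2+\|y\|^2+z^2\big),$$

where the norms are Euclidean. The new lower level objective is strictly increasing in each of the nonnegative variables $y_i,z$, so the induced region is still (1). If $G$ has an independent set of size $k$, the points used in (3) give

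$$\tilde F=-\epsilon/2+(2k+1)\epsilon^2/2<0,\qquad 0<\epsilon<1/(2k+1),$$

and the origin is not a local minimum. Otherwise, (4) gives $\tilde F\ge F\ge z/2$ on IR, and the origin is a strict local minimum. □

## 5. Conclusions

One program, with $n$ upper variables and $n+1$ lower variables, shows that checking local optimality and checking strict local optimality are strongly NP-hard in linear bilevel programming. A change of objective functions gives the strictly convex quadratic case.

Since the lower level solution is unique, the results hold under both the optimistic and the pessimistic conventions. Since it depends continuously on $x$, they also hold if neighborhoods are taken in the upper variables alone. The tested point is degenerate, as all the constraints of $\mathrm P(G,k)$ are active at the origin. No claim is made under the nondegeneracy and linear independence assumptions that Ref. 1 adopts for its descent algorithms.

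## References

1. VICENTE, L., SAVARD, G., and JÚDICE, J., *Descent Approaches for Quadratic Bilevel Programming*, Journal of Optimization Theory and Applications, Vol. 81, pp. 379–399, 1994.
2. PARDALOS, P., and SCHNITGER, G., *Checking Local Optimality in Constrained Quadratic Programming Is NP-Hard*, Operations Research Letters, Vol. 7, pp. 33–35, 1988.
3. MARCOTTE, P., and SAVARD, G., *Bilevel Programming: A Combinatorial Perspective*, Graph Theory and Combinatorial Optimization, Springer, New York, pp. 191–217, 2005.
4. PROKOPYEV, O., and RALPHS, T., *On the Complexity of Finding Locally Optimal Solutions in Bilevel Linear Optimization*, Operations Research, DOI 10.1287/opre.2024.1411.
5. NESTEROV, Y., *Gradient Methods for Minimizing Composite Functions*, Mathematical Programming, Vol. 140, pp. 125–161, 2013.
6. TIAN, L., and SO, A. M.-C., *Testing Approximate Stationarity Concepts for Piecewise Affine Functions*, arXiv:2501.03224, 2025.
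7. BODLAENDER, H., GRITZMANN, P., KLEE, V., and VAN LEEUWEN, J., *Computational Complexity of Norm-Maximization*, Combinatorica, Vol. 10, pp. 203–225, 1990.
8. FROESE, V., GRILLO, M., and SKUTELLA, M., *Complexity of Injectivity and Verification of ReLU Neural Networks*, arXiv:2405.19805, 2024.
9. MURTY, K., and KABADI, S., *Some NP-Complete Problems in Quadratic and Nonlinear Programming*, Mathematical Programming, Vol. 39, pp. 117–129, 1987.
10. PANDIT, P., and KULKARNI, A., *A Linear Complementarity Based Characterization of the Weighted Independence Number and the Independent Domination Number in Graphs*, arXiv:1603.05075, 2016.
11. GAREY, M., and JOHNSON, D., *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman and Company, New York, 1979.
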